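\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\off}{\mathsf{offset}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{obs}{Observation}

\title{An Almost Polynomial Diameter Bound\\ for the Capped Polyhedra of Discounted Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective improvement solves a discounted payoff game by moving between the corners of one fixed polyhedron.
We show that, once the values of the maximiser's vertices are capped from above, any two corners are joined by a path of $n^{O(\log\log n)}$ edges, where $n$ is the number of vertices. The weights and the discount factors of the individual edges are arbitrary.
More generally, every bounded polyhedron given by $m$ inequations in $n$ variables, each with at most one positive and at most one negative coefficient, has diameter at most $m^5n^{O(\log\log n)}$.
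To our knowledge, all earlier bounds for this class that are independent of the coefficients have an exponent that grows at least like $\log n$.
Our paths need not be monotone for a given objective function.
\end{abstract}

\section{Introduction}

We study the geometry of discounted payoff games, in which two players move a token through a weighted directed graph and respectively minimise and maximise the discounted sum of the weights it meets.

Every edge of such a game yields a linear inequation that the values of the vertices satisfy. The solution of the game is a corner of the resulting polyhedron. Kozachinskiy \cite{Koz21} uses this polyhedron for value iteration. Dell'Erba, Dumas, and Schewe \cite{DDS23} base their symmetric \emph{objective improvement} algorithm on it: the polyhedron stays fixed, while the objective function is updated as the algorithm proceeds. They point out that these updates can be interleaved with simplex pivots, and they ask for upper and lower bounds for pivoting rules.

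One question comes before the analysis of any particular rule. However the objective is updated, a simplex based run is a walk along the edges of the polyhedron. How long does such a walk have to be? The recent strongly polynomial algorithms for linear programming \cite{OAI26} and for games with a common discount factor \cite{LXF26} do not tell us, as they do not follow edges.

The question is a case of the polynomial Hirsch conjecture. The inequations of a game have at most one positive and at most one negative coefficient, like those of the duals of generalised network flow problems. Polynomial diameter bounds are known for dual network flow polyhedra \cite{BFH16}, for totally unimodular matrices \cite{DF94}, and in terms of subdeterminants \cite{BDEHN14}. None of them gives a bound that is independent of the discount factors. Systems with two variables per inequation can be optimised in strongly polynomial time \cite{DKNOV24}, and their \emph{circuit} diameter is polynomial \cite{DKK26,Nat26}, but circuit walks may pass through the interior. For walks along edges, the best coefficient-free bounds we know of are the general bound $m^{\log n+2}$ of Kalai and Kleitman \cite{KK92} and its refinements, such as \cite{Tod14,LGY26}.

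Our main result lowers the exponent from $\log n$ to $\log\log n$. It also allows for $k$ further variables with arbitrary coefficients.

\begin{thm}\label{thm:main}
Let $n\ge4$, and let $P=\{x\in\R^{n+k}\mid a_e\cdot x\le c_e \text{ for all } e\in I\}$, with $|I|=m$, be a polyhedron that has a corner. Assume that
\begin{itemize}
\item[(A1)] among the first $n$ entries of each $a_e$, at most one is positive and at most one is negative; and
\item[(A2)] no non-zero vector $w\ge0$ in $\R^n\times\{0\}^k$ satisfies $a_e\cdot w\le0$ for all $e\in I$.
\end{itemize}
Then the diameter of $P$ is at most $2^k\, m^5\, n^{O(\log\log n)}$.
\end{thm}

Assumption (A2) holds whenever $P$ is bounded, or merely bounded from above. For a game, we ensure it by adding an upper bound, a \emph{cap}, on the value of each maximiser vertex. The solution of the game remains a corner.

\begin{crl}\label{crl:games}
The capped polyhedron of a discounted payoff game with $n$ vertices has diameter $n^{O(\log\log n)}$, for all weights and all discount factors.
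\end{crl}

The proof borrows several ideas. Greatest elements of such polyhedra are classic \cite{CV72}. Hochbaum and Naor \cite{HN94} discard inequations between two variables by confining one of them to a range without breakpoints. Our sampling step is of the kind introduced by Clarkson and Shor \cite{CS89}, and keeping only the few nearest neighbours of a component is familiar from spanning tree algorithms \cite{CHL01}. What we add is a way to combine these ideas into a sparsification that survives the passage to faces, and that can therefore be applied recursively.
\medskip

\noindent\textbf{Organisation of the Paper.}
Section~\ref{sec:prelims} fixes the notation, and Section~\ref{sec:outline} explains the approach informally. Section~\ref{sec:general} proves Theorem~\ref{thm:main} from one lemma, which says that most inequations can be ignored. Section~\ref{sec:choose} proves this lemma. Section~\ref{sec:discuss} discusses the limits of the result.

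\section{Preliminaries}\label{sec:prelims}

A \emph{discounted payoff game} consists of a finite directed graph $(V,E)$ without sinks, a partition $V=V_{\min}\cup V_{\max}$, weights $w_e\in\R$, and discount factors $\lambda_e\in[0,1)$. The inequation of an edge $e=(v,v')$ is
\[
x_v\le w_e+\lambda_ex_{v'}\ \text{ if }v\in V_{\min},\qquad
x_v\ge w_e+\lambda_ex_{v'}\ \text{ if }v\in V_{\max}.
\]
The solution of the game is the only $x\in\R^V$ that satisfies all of them, with equality for at least one outgoing edge of every vertex \cite{DDS23}.

The \emph{capped polyhedron} is defined by these inequations and the caps $x_v\le B$ for $v\in V_{\max}$, where $B$ is any number with $B\ge\max_e|w_e|/(1-\max_e\lambda_e)$. The solution satisfies the caps, so it is a corner. With $n=|V|$ and $k=0$, Assumption (A1) is immediate. A vector $w$ as in (A2) would vanish on $V_{\max}$ and satisfy $w_v\le\lambda_ew_{v'}$ for the edges that leave $V_{\min}$, which is impossible at its largest entry. As $m\le n^2+n$, Corollary~\ref{crl:games} follows from Theorem~\ref{thm:main}.

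From now on, $P$ is as in Theorem~\ref{thm:main}. Following \cite{DDS23}, we call $\off(x,e)=c_e-a_e\cdot x$ the \emph{offset} of $e$, and we call $e$ \emph{sharp} at $x$ if its offset is $0$. The \emph{diameter} of $P$ is that of its graph of corners and edges. Vectors are compared coordinatewise, and logarithms are binary. The only diameter bound we import is Larman's \cite{Lar70}; see \cite{EHRR10} for a proof that covers unbounded polyhedra.

\begin{thm}[Larman]\label{thm:larman}
A $d$-dimensional polyhedron that has a corner and at most $m$ facets has diameter at most $2^dm$.
\end{thm}

\section{Outline and Motivating Example}\label{sec:outline}

Let $k=0$. Every face of $P$ then has a greatest element. This suggests a route from any corner to the greatest element of $P$: release the sharp inequations one after another, and keep all variables as large as possible throughout. The route runs along edges, and it is short when there are few discount factors (Theorem~\ref{thm:few}). In general, however, it solves a time-dependent shortest path problem, and such problems can have $n^{\Theta(\log n)}$ breakpoints \cite{FHS14}.

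We therefore use this route only as a guide. We look for a short chain of faces of small dimension, and we only ever move \emph{upwards} from a feasible segment.

To see the benefit, consider a minimiser vertex $v$ with successors $u_1,\dots,u_\ell$, sorted by increasing offset at some point of $P$. Suppose that values may only grow, and that the value of $u_j$ is pinned. Then $x_v$ can grow by at most the $j$-th offset, so the inequations for $u_{j+1},\dots,u_\ell$ cannot be violated. If we pin a random $1/K$ fraction of the vertices, about $K$ inequations per vertex remain relevant, whatever the size of the game. Each pin costs one dimension, which is affordable if we only want to divide the dimension by about $K$.

Inside a face, variables are tied together into blocks, and two blocks can be joined by many inequations with different coefficients. Pinning does not remove these. We deal with them by starting from a chord of the guiding route. Little room is left above such a chord, and in that room one inequation suffices for most pairs of blocks.

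Together, these steps make the system sparse, at a cost that is polynomial in $K$ and in its previous density. We then divide the dimension by roughly $\sqrt K$ twice, sparsifying again each time. The number of faces needed obeys a recurrence of the form
\[
N(K)\le K^{O(1)}\,N\big(2\sqrt K\big)^2,
\]
whose solution is $K^{O(\log\log K)}$.

\section{General Chains of Faces}\label{sec:general}

\subsection{Blocks and Frames}

Let $X=\R^n\times\{0\}^k$. A \emph{block space} is a subspace $W\subseteq X$ with a basis of non-negative vectors with pairwise disjoint supports, called its \emph{blocks}. Its non-negative vectors form the cone $W^+$ generated by the blocks. For $T\subseteq I$, let
\[
W_T=\{w\in W\mid a_e\cdot w=0\text{ for all }e\in T\}.
\]
For $y,y'\in P$, let $W[y,y']=W_T$, where $T$ is the set of inequations that are sharp at both points, and let $W[y]=W[y,y]$. We call $y$ a \emph{$W$-corner} if $W[y]=\{0\}$.

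\begin{lm}\label{lm:blocks}
Let $W$ be a block space.
\begin{enumerate}
\item For each $e\in I$, the product $a_e\cdot b$ is positive for at most one block $b$, and negative for at most one.
\item Every $W_T$ is a block space.
\item For $y\in P$, the set $P\cap(y+W^+)$ has a greatest element $\tp_W(y)$, and this element is a $W$-corner.
\end{enumerate}
\end{lm}
\begin{proof}
The first claim follows from (A1), because the supports are disjoint.

For the second, we impose one equation $a_e\cdot w=0$ at a time. By the first claim, this changes nothing, or removes a block, or replaces two blocks $b,b'$ by $|a_e\cdot b'|\,b+|a_e\cdot b|\,b'$.

For the third, the set is compact by (A2). It is closed under coordinatewise maxima: this is clear for $y+W^+$, and it holds for each inequation by (A1). A point that maximises the sum of the coordinates is thus the greatest element $z$. If $W[z]$ had a block $b$, then $z+\varepsilon b$ would be in the set for small $\varepsilon>0$.
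\end{proof}

The \emph{$W$-rounding} of $y\in P$ is $\tp_{W[y]}(y)$. It lies in $y+W^+$ and keeps all inequations sharp that are sharp at $y$. By Lemma~\ref{lm:blocks}, it is therefore a $W$-corner.
\medskip

\noindent\textbf{Frames.}
A \emph{frame} $F=(p,q,W,M)$ consists of points $p,q\in P$, a block space $W$, and a set $M\subseteq I$ such that
\[
\text{every point of }[p,q]+W^+\text{ that satisfies the inequations in }M\text{ lies in }P.
\]
Its \emph{region} is $R=P\cap([p,q]+W^+)$. It is \emph{anchored} if $p$ and $q$ are $W$-corners. The \emph{links} of a sequence of points are its pairs of consecutive points. An \emph{$r$-chain} for $F$ is a sequence in $R$ from $p$ to $q$ whose links $(y,y')$ all satisfy $\dim W[y,y']\le r$. If $F$ is anchored, then rounding lets us assume that all points of an $r$-chain are $W$-corners.

Let $p',q'\in R$, and let $W'\subseteq W$ be a block space. Then $[p',q']+W'^+\subseteq[p,q]+W^+$, so $(p',q',W',M)$ is a frame whose region lies in $R$. We call any frame $(p',q',W',M')$ with such $p',q',W'$ a \emph{subframe} of $F$. It has \emph{loss} at most $\ell$ if
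\[
\dim W[z,z']\le\dim W'[z,z']+\ell\qquad\text{for all }z,z'\text{ in its region.}
\]
Losses add up when subframes are nested.

\begin{obs}\label{obs:loss}
Let the inequations in $T$ be sharp at $p'$ and $q'$, where $T=\emptyset$ is allowed. If $W'\subseteq W_T$ has codimension at most $\ell$ in $W_T$, then the loss is at most $\ell$.
\end{obs}
Indeed, $T$ is sharp on the whole region of the subframe. Hence $W[z,z']\subseteq W_T$, while $W'[z,z']=W'\cap W[z,z']$.

\subsection{Ceilings}

The \emph{ceiling} of a frame $(p,q,W,M)$ is the curve $g(t)=\tp_W((1-t)p+tq)$ for $t\in[0,1]$.

\begin{lm}\label{lm:ceiling}
Every coordinate of $g$ is continuous, piecewise affine, and concave. If $M_t$ is the set of inequations in $M$ that are sharp at $g(t)$, then $W_{M_t}=\{0\}$.
\end{lm}
\begin{proof}
Each coordinate is the maximum of a feasible and bounded linear program whose right-hand side is affine in $t$, which gives the first claim. If $W_{M_t}$ had a block $b$, then $g(t)+\varepsilon b$ would satisfy $M$ for small $\varepsilon>0$. It would then lie in $P$, contrary to the definition of $g(t)$.
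\end{proof}

The next lemma releases the sharp inequations in batches of size $h$.

\begin{lm}\label{lm:release}
Let $(p,q,W,M)$ be anchored, let $d=\dim W$, and let $h\ge1$ be an integer. There are a set $S$ of at most $2d$ inequations and a sequence in the region from $p$ to $q$, with at most $2\lceil d/h\rceil+1$ links, such that every link $(y,y')$ has
\begin{itemize}
\item a set $T\subseteq S$ that is sharp at $y$ and $y'$, and
\item a block space $U\subseteq W_T$ of codimension at most $h$ in $W_T$, with $\tp_U(y)=y$ and $\tp_U(y')=y'$.
\end{itemize}
In particular, $(y,y',U,M)$ is a subframe of loss at most $h$, and its ceiling leads from $y$ to $y'$.
\end{lm}
\begin{proof}
Choose inequations $e_1,\dots,e_d$ that are sharp at $p$ and linearly independent on $W$. For $0\le i\le\lceil d/h\rceil$, let $T_i=\{e_j\mid j>ih\}$, $W_i=W_{T_i}$, and $y_i=\tp_{W_i}(p)$. These points lead from $p$ to $\tp_W(p)$. For the link $(y_{i-1},y_i)$, take $T=T_i$ and $U=W_{i-1}$; both ends are fixed by $\tp_U$ because $W_{i-1}\subseteq W_i$. Do the same for $q$ and reverse the resulting sequence. Join the two by the link $(\tp_W(p),\tp_W(q))$, with $T=\emptyset$ and $U=W$. The set $S$ consists of the inequations chosen at $p$ and at $q$.
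\end{proof}

For $h=1$, we call the concatenation of the ceilings of these subframes the \emph{ceiling walk}.

\begin{obs}\label{obs:walk}
On every affine piece of the ceiling walk, the inequations from $M\cup S$ that are sharp on the whole piece have rank at least $d-1$ on $W$.
\end{obs}
To see this, take $t$ in the interior of the piece. The set $T\cup M_t$ is sharp on the whole piece. By Lemma~\ref{lm:ceiling}, the subspace $W_{T\cup M_t}$ of $W_T$ meets $U$ only in $0$, so its dimension is at most $1$.

The ceiling walk already suffices when there are few discount factors. The following result is not needed for Theorem~\ref{thm:main}.

\begin{thm}\label{thm:few}
The capped polyhedron of a game with $n$ vertices and $\kappa$ distinct positive discount factors has diameter $O(n^2(2n+1)^{2\kappa})$. For a uniform discount factor, this is $O(n^4)$.
\end{thm}
\begin{proof}
Take the ceiling walk of $(p,q,\R^n,I)$ for two corners $p,q$. Every piece lies in a face of dimension at most $1$, so it suffices to count the pieces. The middle link is trivial, as $P$ is closed under maxima and both of its ends are the greatest element of $P$.

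Consider the ceiling $g$ from $y_{i-1}$ to $y_i$, and let $e=e_i$. As $a_e$ vanishes on $U$, we have $\off(g(t),e)=st$ with $s=\off(y_i,e)$. If $s=0$, then $y_i=y_{i-1}$ and $g$ is constant. Otherwise, the derivative of $g$ on a piece is $-s\,b/(a_e\cdot b)$, where the block $b$ spans the kernel of the inequations that are sharp on this piece.

The support of $b$ is connected by equations $b_v=\lambda_{(v,v')}b_{v'}$. Let $\Gamma$ be the set of products of powers of the $\kappa$ discount factors with integer exponents in $[-n,n]$. Every entry of the derivative is then $0$, $\pm s\gamma$, or $\pm s\gamma/(1-\gamma')$ for some $\gamma,\gamma'\in\Gamma$. A concave function takes each slope on at most one interval. Each of the $n$ coordinates of each of the $2n$ ceilings thus has $O(|\Gamma|^2)$ breakpoints.
\end{proof}

\subsection{Reducing the Dimension}

For positive integers $K,\Delta,r$, a frame $(p,q,W,M)$ has \emph{type} $(K,\Delta,r)$ if it is anchored, $\dim W\le Kr$, and $|M|\le\Delta r$. We want $r$-chains whose length does not depend on $r$. A crude bound starts the induction.

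\begin{lm}\label{lm:base}
There is a function $C$ such that every frame of type $(K,\Delta,r)$ has an $r$-chain with at most $C(K,\Delta)$ links.
\end{lm}
\begin{proof}
Let $d=\dim W$. If $d\le r$, one link suffices. Otherwise, $d\ge2$ and $|M\cup S|\le(\Delta+2)d$. Put $\nu=4(\Delta+2)+1$ and $\varepsilon=1/(2\nu)$.

Form a graph on the end points of the pieces of the ceiling walk, in which $y$ and $y'$ are adjacent if $\dim W[y,y']\le(1-\varepsilon)d$. By Observation~\ref{obs:walk}, this graph is connected, and every point $y$ in it has a set $T_y\subseteq M\cup S$ of $d-1\ge d/2$ sharp inequations that are independent on $W$. Non-adjacent points satisfy $|T_y\cap T_{y'}|<\varepsilon d$. For $\nu$ pairwise non-adjacent points, the union of their sets would have size at least
\[
\frac{\nu d}{2}-\frac{\nu^2\varepsilon d}{2}=\frac{\nu d}{4}>(\Delta+2)d,
\]
which is impossible. Taking every second point of a shortest path gives pairwise non-adjacent points. There is thus a path from $p$ to $q$ with fewer than $2\nu$ links.

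Round its points to $W$-corners. Each link $(y,y')$ then gives an anchored subframe $(y,y',W[y,y'],M)$ of loss $0$, whose block space has dimension at most $(1-\varepsilon)d$. We repeat the argument in these subframes. After $\lceil(\ln K)/\varepsilon\rceil$ rounds, all dimensions are at most $r$.
\end{proof}

The main step is the following lemma, which we prove in Section~\ref{sec:choose}.

\begin{lm}\label{lm:thin}
Let $F=(p,q,W,M)$ have type $(K,\Delta,r)$, where $16$ divides $r$. There is a sequence in its region from $p$ to $q$, with $O(K^3\Delta^4)$ links, such that
\begin{enumerate}
\item $\dim W[z]\le r$ holds for each of its points $z$, and
\item each link $(z,z')$ has a subframe $(z,z',U',M')$ of loss at most $r/2$ with $|M'|\le16K^2r$.
\end{enumerate}
\end{lm}

Let $K_j=2^{2^j+2}$ and $\Delta_j=32K_j^2$. Let $N_j(\Delta)$ be the least $N\ge1$ such that, for every positive multiple $r$ of $2^{j+3}$, every frame of type $(K_j,\Delta,r)$ has an $r$-chain with at most $N$ links. Here the frame may belong to any polyhedron that satisfies (A1) and (A2). By Lemma~\ref{lm:base}, $N_j(\Delta)$ is finite.

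\begin{lm}\label{lm:rec}
For $j\ge1$, we have $N_j(\Delta)\le O(K_j^3\Delta^4)\cdot N_{j-1}(\Delta_j)^2$. Consequently, $N_j(\Delta)\le\Delta^4\,2^{O(j2^j)}$.
\end{lm}
\begin{proof}
Apply Lemma~\ref{lm:thin}, and consider one of its subframes $(z,z',U',M')$. Let $\bar z$ and $\bar z'$ be the $U'$-roundings of $z$ and $z'$. Since $W[z,\bar z]=W[z]$, the link $(z,\bar z)$ is admissible in an $r$-chain, and so is $(\bar z',z')$. We connect $\bar z$ to $\bar z'$ in two stages.

Let $r_1=2^{2^{j-1}}r$, so that $K_jr=K_{j-1}r_1$. The frame $(\bar z,\bar z',U',M')$ has type $(K_{j-1},\Delta_j,r_1)$. It thus has an $r_1$-chain of $U'$-corners with at most $N_{j-1}(\Delta_j)$ links.

Each link $(x,x')$ of this chain gives an anchored subframe $(x,x',U'[x,x'],M')$ without further loss. As $r_1\le K_{j-1}r/2$ and $|M'|\le\Delta_jr/2$, it has type $(K_{j-1},\Delta_j,r/2)$. Moreover, $2^{j+2}$ divides $r/2$. It therefore has an $(r/2)$-chain with at most $N_{j-1}(\Delta_j)$ links.

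The total loss is at most $r/2$, so all of these links are admissible in an $r$-chain for the original frame. We have used at most $N_{j-1}(\Delta_j)^2+2$ links between $z$ and $z'$, which proves the recurrence.

For $L_j=\log N_j(\Delta_{j+1})$, the recurrence gives $L_j\le2L_{j-1}+O(2^j)$, and $L_0$ is an absolute constant. Hence $L_j=O((j+1)2^j)$. One more application of the recurrence gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ and $q$ be corners of $P$. Choose the least $j\ge1$ with $K_j\ge n$. Then $2^j\le2\log n$, so $r=2^{j+3}$ is at most $16\log n$. The frame $(p,q,X,I)$ has type $(K_j,m,r)$. By Lemma~\ref{lm:rec}, it has an $r$-chain with $m^4n^{O(\log\log n)}$ links.

For each link, the inequations that are sharp at both ends define a face of $P$ of dimension at most $r+k$. Consecutive faces intersect, so they share a corner. By Theorem~\ref{thm:larman}, any two corners of one of these faces are joined by at most $2^{r+k}m\le 2^kn^{16}m$ edges. Multiplying the two bounds gives the claim.
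\end{proof}

\section{Choosing Fewer Inequations}\label{sec:choose}

This section proves Lemma~\ref{lm:thin}. Put $h=r/16$ and $D=16\Delta$. Lemma~\ref{lm:release} provides at most $32K+1$ links, which we treat separately. Fix one of them, with its subframe $G=(y,y',U,M)$ of loss at most $h$. The ceiling $g$ of $G$ leads from $y$ to $y'$. Let $b_1,\dots,b_d$ be the blocks of $U$, where $d\le16Kh$.

We describe the points of $[y,y']+U^+$ as
\[
(1-t)y+ty'+\sum_{i=1}^d\xi_ib_i\qquad\text{with } t\in[0,1]\text{ and }\xi\ge0.
\]
This description need not be unique. The ceiling is given by $\xi_i=g_i(t)$ for continuous concave functions $g_i$. We also put $\xi_0=g_0=0$.

An inequation $e\in M$ has \emph{target} $i$ if $a_e\cdot b_i>0$. It has \emph{source} $j$ if $a_e\cdot b_j<0$, and source $0$ if there is no such $j$. By Lemma~\ref{lm:blocks}, an inequation with target $i$ and source $j$ reads
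\[
\xi_i\le\beta_e(t,\xi_j),\qquad\text{where }\beta_e(t,\xi_j)=\alpha_e(t)+\gamma_e\xi_j,
\]
for an affine function $\alpha_e$ and some $\gamma_e\ge0$. If we start from a point of $P$ and add blocks, we can only violate an inequation by adding its target.

A block is \emph{heavy} if it is the target of more than $D$ inequations from $M$. As $|M|\le Dh$, at most $h$ blocks are heavy. We will twice use the following way of cutting an interval.

\begin{obs}\label{obs:cut}
Given at most $dD^2$ events in an interval, possibly simultaneous, the interval can be cut into $O(K\Delta^2)$ closed intervals that have at most $h$ events in their interiors.
\end{obs}
It suffices to sort the events and cut at every $(h+1)$-st, since $dD^2/h\le16KD^2$.

\subsection{One Inequation per Source}

Consider two inequations $e,f\in M$ with the same source $j$ and the same target $i$, which is not heavy. The function
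\[
\beta_e(t,g_j(t))-\beta_f(t,g_j(t))
\]
is continuous, and it is convex or concave. At most two points therefore divide $(0,1)$ into open intervals on each of which it is always positive, always zero, or always negative. We call these points events of $i$. There are at most $dD^2$ events in total, and we cut $[0,1]$ by Observation~\ref{obs:cut}.

Fix a resulting interval $[s,s']$ with $s<s'$, and let $u=g(s)$ and $u'=g(s')$. A block is \emph{good} if it is not heavy and has no event in $(s,s')$. At most $2h$ blocks are not good. Let $U^*$ be the span of the good blocks.

For a good target $i$ and a source $j$, the set of inequations that minimise $\beta_e(t,g_j(t))$ is the same for all $t\in(s,s')$. If it is not empty, we select from it one inequation with least $\gamma_e$. Let $M^*$ be the set of selected inequations.

\begin{lm}\label{lm:one}
$(u,u',U^*,M^*)$ is a frame.
\end{lm}
\begin{proof}
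Let $\ell_j$ be the chord of $g_j$ over $[s,s']$. Let $e$ be selected, and let $f\in M$ have the same target and the same source $j$. The affine function $\beta_f-\beta_e$ is non-negative on the graph of $g_j$ over $[s,s']$, and hence on its convex hull. This hull contains all $(t,\xi_j)$ with $t\in[s,s']$ and $\ell_j(t)\le\xi_j\le g_j(t)$.

Now fix $t\in(s,s')$. At $\xi_j=g_j(t)$, either $\beta_f-\beta_e$ is positive, or it is zero and $\gamma_f\ge\gamma_e$. There is thus a $\delta>0$ such that, for all such pairs $e,f$,
\begin{equation}\label{eq:dom}
\beta_e(t,\xi_j)\le\beta_f(t,\xi_j)\qquad\text{whenever }\ell_j(t)\le\xi_j\le g_j(t)+\delta.
\end{equation}

Let $x\in[u,u']$ be the point described by $t$ and $\xi=\ell(t)$. Suppose that $x+w$ satisfies $M^*$, where $w\in(U^*)^+$. As $x\in P$, all points $x+\theta w$ with $\theta\in[0,1]$ satisfy $M^*$. Take the largest $\theta\in[0,1]$ with $x+\theta w\in P$. By the definition of the ceiling, this point satisfies $\ell_j(t)\le\xi_j\le g_j(t)$ for all $j$.

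Assume that $\theta<1$, and increase it slightly. The inequations in $M$ with a good target still hold by (\ref{eq:dom}). The others hold because $w$ contains no target of theirs. As $G$ is a frame, the new point lies in $P$, a contradiction. Hence $x+w\in P$.

Finally, let $x$ be $u$ or $u'$, and let $x+w$ satisfy $M^*$. What we have shown applies to every proper convex combination of $x+w$ with the other end of the segment. As $P$ is closed, $x+w\in P$.
\end{proof}

\subsection{Few Sources per Target}

We now move along the chord $[u,u']$, parameterised by $[s,s']$. For $e\in M^*$ with target $i$, let
\[
\rho_e(x)=\frac{\off(x,e)}{a_e\cdot b_i}.
\]
This is the largest multiple of $b_i$ that $e$ allows us to add to $x$. It is affine along the chord, so two such functions with the same target change their order at most once. We call such a change a \emph{crossing} of their target. There are at most $dD^2$ crossings, and we cut the chord by Observation~\ref{obs:cut} at points $u=v_0,v_1,\dots,v_l=u'$.

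\begin{lm}\label{lm:pin}
For each $1\le c\le l$, there is a frame $(v_{c-1},v_c,U_c,M_c)$ such that $U_c$ is spanned by all but at most $4h$ blocks of $U$, and $|M_c|\le16K^2r$.
\end{lm}
\begin{proof}
Call a good block \emph{stable} if it has no crossing in the interior of the $c$-th interval. At most $3h$ blocks are not stable. For each stable target, its inequations in $M^*$ can be listed so that $\rho_e$ is non-decreasing along the list, everywhere on $[v_{c-1},v_c]$. They have distinct sources.

Choose $Z\subseteq\{1,\dots,d\}$ uniformly at random among the sets of size $\min\{h,d\}$. From each list, keep the inequations up to and including the first whose source is in $Z\cup\{0\}$, or the whole list if there is none. In a fixed order of $d$ elements, the expected position of the first element of $Z$ is $(d+1)/(|Z|+1)\le16K$. This bounds the expected number of inequations kept from each list. We can thus fix $Z$ such that the set $M_c$ of all kept inequations has size at most $16Kd\le16K^2r$.

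Let $U_c$ be spanned by the stable blocks outside $Z$. Take $x\in[v_{c-1},v_c]$ and $w=\sum_i\eta_ib_i\in U_c^+$ such that $x+w$ satisfies $M_c$. Let $f\in M^*\setminus M_c$ have target $i$. If $\eta_i=0$, then $f$ holds at $x+w$. Otherwise, $i$ is stable, and $f$ is preceded in its list by some $e\in M_c$ whose source does not occur in $w$. This gives $\eta_i\le\rho_e(x)\le\rho_f(x)$, so $f$ holds again. Thus $x+w$ satisfies $M^*$, and it lies in $P$ by Lemma~\ref{lm:one}.
\end{proof}

\subsection{Joining the Pieces}

The points $v_c$ may have few sharp inequations. We lift them, using only the blocks that both adjacent frames allow:
\[
z_0=u,\qquad z_c=\tp_{U_c\cap U_{c+1}}(v_c)\ \text{ for }0<c<l,\qquad z_l=u'.
\]

\begin{proof}[Proof of Lemma~\ref{lm:thin}]
The points $u$ and $u'$ are $U$-corners. Every other $z_c$ is a corner for the block space $U_c\cap U_{c+1}$, whose codimension in $U$ is at most $8h$. Hence $\dim U[z_c]\le8h$ for all $c$. All of these points lie in the region of $G$, which has loss at most $h$. We obtain $\dim W[z_c]\le9h\le r$, which is the first claim.

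Both $z_{c-1}$ and $z_c$ lie in the region of the frame from Lemma~\ref{lm:pin}. Thus $(z_{c-1},z_c,U_c,M_c)$ is a frame as well. By Observation~\ref{obs:loss} with $T=\emptyset$, its loss as a subframe of $G$ is at most $4h$. Its loss as a subframe of $F$ is therefore at most $5h\le r/2$, which gives the second claim.

The sequences for the intervals $[s,s']$ fit together to a sequence from $g(0)=y$ to $g(1)=y'$, and those for the links of Lemma~\ref{lm:release} fit together to one from $p$ to $q$. We started with $O(K)$ links and applied Observation~\ref{obs:cut} twice, so there are $O(K)\cdot O(K\Delta^2)^2=O(K^3\Delta^4)$ links in total.
\end{proof}

\section{Discussion}\label{sec:discuss}

On the capped polyhedron, the solution of a game is within $n^{O(\log\log n)}$ edges of every corner, and within $O(n^4)$ edges when the discount factor is uniform. Any larger lower bound for a simplex based method on this polyhedron must therefore exploit how the method chooses its pivots or objectives.

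The result falls short of a polynomial bound, and it does not provide a pivoting rule: our paths are built with both ends in view, and they may worsen any fixed objective along the way. The factor $\log\log n$ in the exponent has a clear cause. Every level of the recursion pays separately for its sparsification, and this work is lost when the pinned blocks are released. A way to share the cost between the levels would be a natural route to a polynomial bound.

Both assumptions of Theorem~\ref{thm:main} are used to obtain greatest elements. We do not know whether the bound holds for game polyhedra without caps, or for systems with two variables per inequation whose coefficients may have the same sign.

\begin{thebibliography}{99}\small

\bibitem{BDEHN14} N. Bonifas, M. Di Summa, F. Eisenbrand, N. H\"ahnle, M. Niemeier. On sub-determinants and the diameter of polyhedra. \emph{Discrete Comput. Geom.} 52, 2014.

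\bibitem{BFH16} S. Borgwardt, E. Finhold, R. Hemmecke. Quadratic diameter bounds for dual network flow polyhedra. \emph{Math. Program.} 159, 2016.

\bibitem{CHL01} K. W. Chong, Y. Han, T. W. Lam. Concurrent threads and optimal parallel minimum spanning trees algorithm. \emph{J. ACM} 48, 2001.

\bibitem{CS89} K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.

\bibitem{CV72} R. W. Cottle, A. F. Veinott. Polyhedral sets having a least element. \emph{Math. Program.} 3, 1972.

\bibitem{DKK26} D. Dadush, S. Kober, Z. K. Koh. On circuit diameter and straight line complexity. arXiv:2602.05699, 2026.

\bibitem{DKNOV24} D. Dadush, Z. K. Koh, B. Natura, N. Olver, L. A. V\'egh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. \emph{STOC}, 2024.

\bibitem{DDS23} D. Dell'Erba, A. Dumas, S. Schewe. An objective improvement approach to solving discounted payoff games. \emph{GandALF}, 2023. arXiv:2310.01008; extended version arXiv:2404.04124.

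\bibitem{DF94} M. Dyer, A. Frieze. Random walks, totally unimodular matrices, and a randomised dual simplex algorithm. \emph{Math. Program.} 64, 1994.

\bibitem{EHRR10} F. Eisenbrand, N. H\"ahnle, A. Razborov, T. Rothvo\ss. Diameter of polyhedra: limits of abstraction. \emph{Math. Oper. Res.} 35, 2010.

\bibitem{FHS14} L. Foschini, J. Hershberger, S. Suri. On the complexity of time-dependent shortest paths. \emph{Algorithmica} 68, 2014.

\bibitem{HN94} D. S. Hochbaum, J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. \emph{SIAM J. Comput.} 23, 1994.

\bibitem{KK92} G. Kalai, D. J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. \emph{Bull. Amer. Math. Soc.} 26, 1992.

\bibitem{Koz21} A. Kozachinskiy. Polyhedral value iteration for discounted games and energy games. \emph{SODA}, 2021.

\bibitem{Lar70} D. G. Larman. Paths on polytopes. \emph{Proc. London Math. Soc.} 20, 1970.

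\bibitem{LGY26} T. Liu, D. Ge, Y. Ye. A curved-path refinement of the Kalai--Kleitman diameter bound. arXiv:2609.33434, 2026.

\bibitem{LXF26} T. Lu, H. Xiao, Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.

\bibitem{Nat26} B. Natura. Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958, 2026.

\bibitem{OAI26} OpenAI. Strongly polynomial linear programming. Preprint, November 2026.

\bibitem{Tod14} M. J. Todd. An improved Kalai--Kleitman bound for the diameter of a polyhedron. \emph{SIAM J. Discrete Math.} 28, 2014.

\end{thebibliography}

\end{document}
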